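# Beating the Monte Carlo Rate with Common Randomness: Reference Priors for Finite-Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Monte Carlo Blahut-Arimoto algorithm of Lafferty and Wasserman when the sample size $N$ is fixed and every iteration uses the same random numbers. For models with finitely many outcomes, we show in three settings that the algorithm cancels most of its own sampling error. On any finite parameter space, with inversion or uniform-proposal Metropolis sampling, the sample at iteration $t$ is within $\tilde O(t^{-1/2}+N^{-1})$ of a reference prior. The same holds in Wasserstein distance for inversion sampling in nondegenerate analytic one-parameter families. With Gumbel-max sampling, for every Lipschitz family on a cube, the mutual information of the sample is within $\tilde O(t^{-1}+N^{-2})$ of the minimax risk. The bounds hold with high probability once $N$ exceeds a power of the logarithm of the number of iterations, and the constants depend on the family. These powers of $N$ are optimal in general, whereas fresh independent samples leave an information gap of order at least $1/N$.

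## 1 Introduction

A reference prior maximizes the mutual information between a parameter and the data. The maximum is both a channel capacity and the minimax risk under log-loss (Bernardo, 1979; Haussler, 1997). The algorithm of Blahut (1972) and Arimoto (1972) finds it by a multiplicative update that requires the predictive distribution of the current prior. Lafferty and Wasserman (2001) estimate this distribution from a sample of size $N$.

To keep errors from accumulating, they propose reusing the same random numbers in every iteration, an idea they credit to James Robins. Their theorem concerns a resampling variant on a finite parameter space. Under a Lipschitz assumption, it bounds the deviation from the exact iteration by $N^{-1/2}$ times a factor depending on the number of iterations. Continuous parameters and Markov chain sampling are left for later work.

In this paper we ask how close their algorithm gets to the optimum if the random numbers are frozen and $N$ is never increased. One might expect a frozen error of order $N^{-1/2}$. We find that the error of the sample is of order $1/N$, up to logarithms. A frozen sampler makes nearly the same mistake in each iteration, and the algorithm responds by moving the distribution being sampled so as to offset the mistake.

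For example, take a Lipschitz family with finitely many outcomes and Gumbel-max sampling. Arimoto's argument gives an information gap of $O(\log n/n)$ after $n$ exact iterations. We obtain this bound for the final sample with $N\approx\sqrt n$, and for a pooled sample with $N\approx n^{1/4}$. With fresh independent draws, the final sample needs $N$ of order at least $n/\log n$.

Convergence of the exact algorithm has been studied in detail (Yu, 2010; He et al., 2023), and Dauwels (2005) gives particle versions. We know of no analysis of the sampled algorithm that improves on the Monte Carlo rate. Frozen draws are standard in the method of simulated moments (McFadden, 1989), where solving the simulated equations transfers the sampling error to the fitted parameter. Errors near $1/N$ can also be achieved by rounding a known distribution (Böcherer & Geiger, 2016), or by feedback toward a known target, as in herding (Welling, 2009) and self-balancing sampling (McNulty & Raban, 2026). Here the target is unknown and the update is left as it was. The difficulty is to show that this undamped and generally discontinuous iteration reaches accuracy $1/N$ and stays there.

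Section 2 reviews the optimality conditions and Section 3 describes the algorithm and the samplers. Section 4 contains the main theorem and its proof. Section 5 gives lower bounds and a simple example of the cancellation.

## 2 Reference Priors and the Information Gap

Let $\{Q_\theta\}$ be a family of distributions on a finite set $\mathcal Y$, with each outcome possible under some $\theta$. An outcome may record several trials. Throughout, either $\Theta$ is finite, or $\Theta=[0,1]^d$ and $\theta\mapsto Q_\theta$ is Lipschitz. Let $\mu$ be the uniform distribution on $\Theta$.

For a prior $p$, write $p(h)=\int h\,dp$ and $pQ=\int Q_\theta\,dp$. The mutual information and the capacity are
$$I(p)=\int D(Q_\theta\|pQ)\,dp,\qquad C=\max_p I(p).$$
We assume $C>0$, and call any maximizer $\pi$ a *reference prior*.

We use the standard optimality conditions (Kemperman, 1974; Haussler, 1997). All reference priors have the same predictive distribution $Q^\star$, and
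$$\varphi(\theta)\stackrel{\rm def}{=}C-D(Q_\theta\|Q^\star)\ge0,\qquad \pi(\varphi)=0.$$
In particular $q=\min_yQ^\star(y)>0$. On a cube, $\varphi$ is Hölder continuous with exponent $1/2$. The *information gap* of a prior is
$$G(p)\stackrel{\rm def}{=}C-I(p)=p(\varphi)+D(pQ\|Q^\star).$$

Let $A=\{\varphi=0\}$. We call a family on $[0,1]$ *regular* if it is real analytic on $[0,1]$, the vectors $Q_\theta$, $\theta\in A$, are linearly independent, and $\varphi\ge c\,\mathrm{dist}(\cdot,A)^2$ for some $c>0$. Only one of our three cases needs regularity. When $\Theta$ is finite, $\mathrm{dist}(\cdot,A)$ denotes the indicator of $A^c$. The symbol $\|\cdot\|$ always denotes the supremum norm.

## 3 The Algorithm with Common Randomness

For a continuous function $x$ on $\Theta$, let $p_x\propto e^x\mu$. A sampler turns $x$ and a supply of random numbers into $N$ points, with empirical distribution $\hat p_x$. We consider three samplers.

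*Inversion.* For $\Theta$ finite or $\Theta=[0,1]$, the points are $F_x^{-1}(U_i)$, where $F_x$ is the distribution function of $p_x$ and $U_1,\dots,U_N$ are independent uniforms.

*Metropolis.* For $\Theta$ finite, the points are $N$ successive states $X_i$ of one chain with a fixed start. At step $i$, an independent proposal $\xi_i\sim\mu$ is accepted if $U_i\le\alpha_x(X_{i-1},\xi_i)$, where $\alpha_x(\theta,\xi)=\min\{1,p_x(\xi)/p_x(\theta)\}$.

*Gumbel-max.* Independently for each $i$, take a unit-rate Poisson process $\Gamma_{i1}<\Gamma_{i2}<\cdots$ with independent marks $\xi_{ij}\sim\mu$. The $i$-th point is the mark that maximizes $x(\xi_{ij})-\log\Gamma_{ij}$. It is an exact draw from $p_x$ (Maddison et al., 2014; Li & El Gamal, 2018).

---

**Blahut-Arimoto with common randomness**

*Initialize:* Draw the sampler's random numbers once. Set $x_0=0$.

*Iterate:* For $t=0,1,\dots$

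1. Sample from $p_t=p_{x_t}$ with the stored random numbers, obtaining $\hat p_t=\hat p_{x_t}$.
2. Let $\hat Q_t=\hat p_tQ$.
3. Let $x_{t+1}=x_t+g_t$, where $g_t(\theta)=D(Q_\theta\|\hat Q_t)-C$.

---

The constant $C$ in step 3 has no effect on the samples and need not be known. Thus this is the algorithm in Figure 1 of Lafferty and Wasserman (2001), with the random numbers frozen. Their estimate of the minimax risk is $\hat R_t=\int D(Q_\theta\|\hat Q_{t-1})\,d\hat p_t$.

Put $u_t=\log(\hat Q_t/Q^\star)\in\mathbb R^{\mathcal Y}$ and $w_t=\sum_{s<t}u_s$. Then
$$g_t=-\varphi-\langle Q_\theta,u_t\rangle,\qquad x_t=-t\varphi-\langle Q_\theta,w_t\rangle,$$
and for every prior $\nu$,
$$\nu(g_t)=-G(\nu)+D(\nu Q\|\hat Q_t).\tag{1}$$

## 4 Analysis of the Algorithm

We treat three cases:

- **(i)** Gumbel-max sampling, for any family as in Section 2.
- **(ii)** Inversion or Metropolis sampling, for any family on a finite $\Theta$.
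- **(iii)** Inversion sampling, for a regular family on $[0,1]$.

Let $\rho$ be total variation distance in cases (i) and (ii), and the Wasserstein distance $\int|F-F'|\,d\theta$ in case (iii). Let $m=3$ for Metropolis sampling and $m=1$ otherwise.

**Theorem 1.** *In each of the three cases there is a constant $K$, depending only on the family, with the following property. Let $n,N\ge2$ and $\ell=\log(nN)$, suppose $N\ge K\ell^{m+3}$, and put*
$$\Delta_t=\sqrt{\frac{\log(t+1)}t}+\frac{\ell^{m+2}}N.$$
*With probability at least $1-1/N$, for all $1\le t\le n$,*
$$J_t\stackrel{\rm def}{=}p_t(\varphi)+D(\hat Q_t\|Q^\star)\le K\Delta_t^2.$$
*On the same event, in case (i),*
$$C-I(\hat p_t)\le K\Delta_t^2,\qquad|\hat R_t-C|\le K\Delta_t^2,$$
*and in cases (ii) and (iii), $\rho(\hat p_t,\pi)\le K\Delta_t$ for some reference prior $\pi$.*

Below, $\lesssim$ and $O(\cdot)$ hide constants depending only on the family.

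### 4.1 The sampling error

The sampling error has size $N^{-1/2}$, but it changes by only about $\sqrt{\delta/N}$ when the target moves by $\delta$. This is the oscillation phenomenon used by Bahadur (1966) for sample quantiles. The rate $1/N$ is the solution of $\delta=\sqrt{\delta/N}$.

Since $x_t$ depends on the random numbers, we need bounds that are uniform over
$$\mathcal X=\{-\tau\varphi-\langle Q_\theta,w\rangle:\ 0\le\tau\le n,\ \|w\|\le nN\}.$$
Write $e_x=\hat p_x-p_x$ and $\varepsilon_x=\hat p_xQ-p_xQ$, abbreviated to $e_t,\varepsilon_t$ at $x=x_t$. Define
$$\Psi(x)=\log\mu(e^x),\qquad\Phi(x)=\frac1N\sum_i\max_j\{x(\xi_{ij})-\log\Gamma_{ij}\}.$$
The second function is used only in case (i). It is a sample version of the perturbed-maximum potential of Abernethy et al. (2014).

The *cells of level $t$* are the closed grid cubes of side $t^{-2}$, or the singletons if $\Theta$ is finite. Finally, let $\mathcal H$ consist of the functions $\min(\varphi,C/j)$, $1\le j\le N$, in case (i); of all functions in case (ii); and of $\mathrm{dist}(\cdot,A)$ and all $\langle Q_\theta,v\rangle$ in case (iii).

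**Lemma 1.** *There is $K_1\ge1$, depending only on the family, such that the following holds with $\eta=K_1\ell^m/N$ whenever $N/\ell^{m+3}$ is large enough. With probability at least $1-1/N$, for all $x,x'\in\mathcal X$ and $h\in\mathcal H$,*
$$\|\varepsilon_x\|\le\sqrt\eta,\qquad\|\varepsilon_x-\varepsilon_{x'}\|\le\sqrt{\eta\,\rho(p_x,p_{x'})}+\eta,\tag{2}$$
$$|e_x(h)|\le\sqrt{\eta\|h\|\,p_x(|h|)}+\eta\|h\|.\tag{3}$$
*In case (i), also $\Phi(0)\le1$, and for every cell $B$ of level at most $n$ and every point $\theta_i$ of the sample $\hat p_x$,*
$$\Phi(x)\ge\min_Bx+\log\mu(B)-1,\qquad x(\theta_i)\ge\min_Bx-K_1\ell.\tag{4}$$

*Proof.* Fix a $(1/N)$-net of $\mathcal X$ whose cardinality has logarithm $O(\ell)$. We apply Bernstein's inequality with exponent a large multiple of $\ell$, so that each of the finitely many assertions below fails with probability $O(N^{-2})$.

*Inversion.* Simultaneously for all intervals $E\subset[0,1]$,
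$$\left|N^{-1}\#\{i:U_i\in E\}-|E|\right|\lesssim\sqrt{\ell|E|/N}+\ell/N.\tag{5}$$
This follows by a union bound when the endpoints are multiples of $1/N$, and then by bracketing.

Let $\beta(u)=N^{-1}\#\{i:U_i\le u\}-u$. The distribution function of $e_x$ is $\beta(F_x)$, and (5) bounds $|\beta(F_x)-\beta(F_{x'})|$ by $O(\sqrt{\ell|F_x-F_{x'}|/N}+\ell/N)$. Summation or integration by parts, followed by Jensen's inequality, gives (2).

The level sets $\{\pm h>z\}$ are unions of a bounded number of intervals. For $h=\langle Q_\theta,v\rangle$ in case (iii), the reason is that $h-z$ lies in a fixed finite-dimensional space of analytic functions. Its nonzero members have boundedly many zeros in $[0,1]$, by Hurwitz's theorem and compactness of the unit sphere. Apply (5) to the level sets, integrate over $0<z<\|h\|$, and use Cauchy-Schwarz to obtain (3).

*Gumbel-max.* Let $f,f'$ be the $\mu$-densities of $p_x,p_{x'}$, and let $\rho=\rho(p_x,p_{x'})$. A point $(\xi,\Gamma)$ wins for both targets if all other points satisfy
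$$\Gamma'/\max(f,f')(\xi')>\Gamma/\min(f,f')(\xi).$$
By Mecke's formula, such a point exists with probability
$$\iint\exp\{-\Gamma(1+\rho)/\min(f,f')(\xi)\}\,d\Gamma\,d\mu(\xi)=\frac{1-\rho}{1+\rho}.$$
So the two draws differ with probability at most $2\rho$, a known bound (see Angel & Spinka, 2019). Bernstein's inequality now gives (2) and (3) on the net.

The numbers $\Gamma_{ij}/f(\xi_{ij})$, $j\ge1$, form a unit-rate Poisson process. Hence the margin between the two largest scores is standard exponential. At every net point, therefore, only $O(\ell)$ draws have margin at most $2/N$. Changing $x$ by at most $1/N$ leaves all other draws unchanged, and multiplies $p_x$ by factors between $e^{-2/N}$ and $e^{2/N}$. This extends (2) and (3) to $\mathcal X$.

Let $\Gamma_i(B)$ be the first arrival with mark in $B$. The variables $\mu(B)\Gamma_i(B)$ are standard exponentials. By Chernoff's bound, their average is at most $e$ for all the polynomially many cells. Jensen's inequality gives the first part of (4). Also $\Gamma_i(B)\le eN/\mu(B)$, and we may assume $\Gamma_{i1}\ge N^{-3}$ for all $i$. The second part follows from
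$$x(\theta_i)\ge\min_Bx-\log\Gamma_i(B)+\log\Gamma_{i1}.$$
Finally, $\Phi(0)$ is an average of Gumbel variables with mean less than $1$, so Chernoff's bound gives $\Phi(0)\le1$.

*Metropolis.* Choose $b=O(\ell)$ so that $b$ consecutive proposals cover $\Theta$ except with probability $N^{-3}$. A mode of $p_x$ is accepted from every state, so a covering run erases the past for all $x$ simultaneously. For $i\ge b$ we may thus replace $X_i$ by the state $\tilde X_i^x$ obtained by running only steps $i-b+1,\dots,i$ from a fixed start. Its law is within $N^{-3}$ of $p_x$. The first $b$ states contribute $O(b/N)$.

Since $p_x(\theta)\alpha_x(\theta,\xi)=\min\{p_x(\theta),p_x(\xi)\}$, we have
$$p_x(\theta)\,|\alpha_x(\theta,\xi)-\alpha_{x'}(\theta,\xi)|\le2\rho.$$
Start two stationary chains from a maximal coupling and run them for $b$ steps with the same random numbers. This shows that
$$\Pr(\tilde X_i^x\ne\tilde X_i^{x'})\le(2b+1)\rho+N^{-3}.$$
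These pairs are independent within each residue class of $i$ modulo $b$. Applying Bernstein's inequality in each class gives (2), and (3) for indicators of points, on the net with $\eta=O(b^2\ell/N)$. Cauchy-Schwarz gives (3) for all $h$.

Changing $x$ by $1/N$ moves each of the $|\Theta|^2$ acceptance probabilities by at most $2/N$. By (5), only $O(\ell)$ of the $U_i$ lie between an old and a new value. Each affects at most $b$ of the $\tilde X_i^x$, so the bounds extend to $\mathcal X$. □

From now on we work on the event of Lemma 1, and the argument is deterministic.

### 4.2 Two consequences of the optimality conditions

The first lemma is a version of Arimoto's comparison argument.

**Lemma 2.** *There is $K_0$, depending only on the family, such that whenever $1\le t\le n$ and $\hat Q_0,\dots,\hat Q_{t-1}$ are positive, $\Psi(x_t)\ge-K_0\log(t+1)$. In case (i), if $x_t\in\mathcal X$, the same lower bound holds for $\Phi(x_t)-\Phi(0)$.*

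*Proof.* Assign each $\theta$ to a cell of level $t$ containing it. Move the mass of a reference prior in each cell to a minimizer of $x_t$ on that cell. The resulting prior $\nu$ has $G(\nu)\lesssim1/t$ by Hölder continuity. By (1), $\nu(x_t)\ge-O(1)$, so some cell has $\min_Bx_t\ge-O(1)$. Now use $\Psi(x)\ge\min_Bx+\log\mu(B)$, and (4). □

**Lemma 3.** *In cases (ii) and (iii), for $x,x'\in\mathcal X$ and any prior $p$,*
$$\rho(p_x,p_{x'})\lesssim\|p_xQ-p_{x'}Q\|+\sqrt{p_x(\varphi)}+\sqrt{p_{x'}(\varphi)},\tag{6}$$
$$\min_\pi\rho(p,\pi)\lesssim\|pQ-Q^\star\|+p(\mathrm{dist}(\cdot,A)).\tag{7}$$

*Proof.* In both cases $p(\mathrm{dist}(\cdot,A))\lesssim\sqrt{p(\varphi)}$. In case (iii), move all mass to the nearest point of $A$. By linear independence, the weights of a prior on $A$ are linear functions of its predictive distribution. Both claims follow.

In case (ii), the reference priors form the polyhedron of priors with $pQ=Q^\star$ and $p(A^c)=0$. Hoffman (1952) shows that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This is (7).

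For (6), condition $p_x$ and $p_{x'}$ on $A$, which moves them by $p_x(A^c)$ and $p_{x'}(A^c)$. Let $z$ be the difference of the conditional laws. Their log ratio has the form $h=\langle Q_\theta,v\rangle$, so $z$ and $h$ have the same signs on $A$, including zeros. It suffices to show that $\|z\|\lesssim\|zQ\|$ for every $z$ with the sign pattern of such an $h$. We use the compactness argument of Stewart (1989).

If the claim failed, there would be unit vectors $z_j\to z$, all with the sign pattern of a single $h$, such that $zQ=0$. Then $\sum_Az(\theta)h(\theta)=0$. Each term is nonnegative and $z$ vanishes wherever $h$ does. Hence $z=0$, a contradiction. □

### 4.3 Proof of Theorem 1

Fix $M\ge4K_0$ with $M\log2\ge C+\log(1/q)$. For a constant $L\ge1$ to be chosen at the end, put
$$\omega=L\eta\ell^2,\qquad\delta_s^2=M\frac{\log(s+2)}{s+1}+\omega^2,\qquad\gamma_s=\frac{\delta_s^2}{\sqrt L\,\ell}.$$
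Until $L$ is chosen, implied constants do not depend on it. Taking $K$ large in terms of $L$, we may assume that $N$ is large and $L\eta\ell^3\le1$. Then $\delta_s$ decreases, $\eta\le\delta_s\lesssim1$, and
$$\sqrt\eta\,\delta_s^{3/2}\le\gamma_s,\qquad\sqrt{\eta\ell}\,\delta_s^2\le\gamma_s.\tag{8}$$

We prove $J_t\le\delta_t^2$ by induction. It holds at $t=0$ by the choice of $M$. Let $1\le t\le n$ and assume it for all $s<t$.

**Step 1: the predictions stay positive.** We may assume $\omega\le q/2$. By Pinsker's inequality, there is a constant $t_0$ such that $\hat Q_s\ge q/2$ for $t_0\le s<t$.

For the at most $t_0$ earlier indices, argue successively. If $\hat Q_0,\dots,\hat Q_{s-1}$ are bounded below by a positive constant, then $w_s$ and $x_s$ are bounded. So $p_sQ$ is bounded below, and by (2) so is $\hat Q_s$ when $\eta$ is small.

Thus all $\hat Q_s$, $s<t$, are bounded below by one positive constant. Consequently
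$$\|u_s\|\lesssim\delta_s,\qquad\|w_{s+1}\|\lesssim\sum_{r\le s}\delta_r\lesssim(s+1)\delta_s,$$
and $x_0,\dots,x_t$ lie in the convex set $\mathcal X$.

**Step 2: one iteration.** Let $s<t$ and $x=x_s+\lambda g_s$ with $0\le\lambda\le1$. The function $g_s$ is bounded and $p_s(|g_s|)\lesssim\delta_s$. Therefore $dp_x/dp_s$ lies between two positive constants, and $p_x$ is within $O(\delta_s)$ of $p_s$ in total variation. With (2), this gives
$$p_x(\varphi)\lesssim\delta_s^2,\qquad\|\varepsilon_x-\varepsilon_s\|\lesssim\sqrt{\eta\delta_s},\qquad\|\hat Q_{s+1}-Q^\star\|\lesssim\delta_s.\tag{9}$$
The function $x$ oscillates by $O(1)$ on each cell of level $s+1$. Using (1) and a cell containing a maximizer, we get
$$0\le\pi(x)\le\max x\le\Psi(x)+O(\log(s+2)).\tag{10}$$

The vectors $p_sQ$, $p_{s+1}Q$, $\hat Q_s$, $\hat Q_{s+1}$ are all bounded below. For positive probability vectors $R$ and $R+v$,
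$$D(R+v\|R)=\int_0^1(1-\lambda)\sum_y\frac{v(y)^2}{R(y)+\lambda v(y)}\,d\lambda.$$
Apply this to the exact pair and to the sampled pair. The two increments $v$ are $O(\delta_s)$ and differ by $O(\sqrt{\eta\delta_s})$. The denominators differ by $O(\sqrt\eta)$. By (8) and the data processing inequality,
$$D(\hat Q_{s+1}\|\hat Q_s)\le D(p_{s+1}\|p_s)+O(\gamma_s).$$

The definitions give, for $r\le t$,
$$p_r(g_s)=-J_r+D(\hat Q_r\|\hat Q_s)+\langle\varepsilon_r,u_s\rangle.\tag{11}$$
Since $\Psi(x_{s+1})-\Psi(x_s)=p_{s+1}(g_s)-D(p_{s+1}\|p_s)$, we conclude that
$$\Psi(x_{s+1})-\Psi(x_s)\le-J_{s+1}+\langle\varepsilon_{s+1},u_s\rangle+O(\gamma_s).\tag{12}$$

**Step 3: the error cancels.** A termwise bound on $\langle\varepsilon_{s+1},u_s\rangle$ would give only the Monte Carlo rate. We show instead that
$$\sum_{s=1}^tJ_s\le K_0\log(t+1)+O\Big(\sum_{s<t}\gamma_s\Big),\tag{13}$$
$$\sum_{s=r+1}^t(J_s-J_r)\lesssim(t-r)\gamma_r\qquad(0\le r<t).\tag{14}$$

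*Case (i).* For $x$ as in Step 2, we first claim that
$$|e_x(\varphi)|\lesssim\gamma_s.\tag{15}$$
By (4), applied to a cell of level $s+1$ containing a maximizer, every sample point satisfies
$$x(\theta_i)\ge\max x-O(\ell).\tag{16}$$
Since $p_x\{x<\Psi(x)-2\log N\}\le N^{-2}$, (10) shows that the same inequality holds outside a set of $p_x$-probability $N^{-2}$.

Wherever it holds, $s\varphi\lesssim\ell+(s+1)\delta_s$. So there $\varphi\le\kappa$, for a constant multiple $\kappa$ of $\delta_s+\ell\delta_s^2$; when $s=0$, use $\varphi\le C$. Take the largest $j\le N$ with $C/j\ge\min(\kappa,C)$, so that $C/j\lesssim\kappa$. Applying (3) to $\min(\varphi,C/j)$ gives
$$|e_x(\varphi)|\lesssim\sqrt{\eta\kappa}\,\delta_s+\eta\kappa+N^{-2}\lesssim\gamma_s,$$
which is (15).

The function $\Phi$ is convex with subgradient $\hat p_x$, while $\Psi$ has gradient $p_x$. Their increments from $x_s$ to $x_{s+1}$ therefore differ by
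$$\int_0^1e_{x_s+\lambda g_s}(g_s)\,d\lambda=-\langle\varepsilon_{s+1},u_s\rangle+O(\gamma_s),$$
by (9) and (15). Adding this to (12) removes the large error term:
$$\Phi(x_{s+1})-\Phi(x_s)\le-J_{s+1}+O(\gamma_s).\tag{17}$$
Summing and using Lemma 2 proves (13). By convexity, (1) and (15),
$$\Phi(x_t)-\Phi(x_r)\ge\hat p_r(x_t-x_r)\ge-(t-r)G(\hat p_r)\ge-(t-r)(J_r+O(\gamma_r)).$$
Comparison with (17), summed over $r\le s<t$, proves (14).

*Cases (ii) and (iii).* Let $r<t$ and $r\le s\le t$. By the induction hypothesis and (9), $p_s(\varphi)\lesssim\delta_r^2$ and $\|\hat Q_s-Q^\star\|\lesssim\delta_r$. Put $z=\|\varepsilon_s-\varepsilon_r\|$. Then (6) gives $\rho(p_s,p_r)\lesssim\delta_r+z$, and (2) gives $z\lesssim\sqrt{\eta(\delta_r+z)}+\eta$. Hence
$$\|\varepsilon_s-\varepsilon_r\|\lesssim\sqrt{\eta\delta_r},\tag{18}$$
however far apart $r$ and $s$ are.

By convexity of $\Psi$ and (11),
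$$\Psi(x_t)-\Psi(x_r)\ge\sum_{s=r}^{t-1}\big(-J_r+\langle\varepsilon_r,u_s\rangle\big).$$
Compare this with the sum of (12). The remaining terms $\langle\varepsilon_{s+1}-\varepsilon_r,u_s\rangle$ are $O(\gamma_r)$ by (18), which proves (14).

For (13), use (18) again to write
$$\sum_{s<t}\langle\varepsilon_{s+1},u_s\rangle=\langle\varepsilon_t,w_t\rangle+O\Big(\sum_{s<t}\gamma_s\Big).$$
We have $\langle\varepsilon_t,w_t\rangle=e_t(h)$, where
$$h=\langle Q_\theta,w_t\rangle+\max x_t=(\max x_t-x_t)-t\varphi.$$
This function belongs to $\mathcal H$, since the coordinates of $Q_\theta$ sum to one. As $0\le\max x_t\le\|w_t\|$, we have $\|h\|\lesssim t\delta_{t-1}$. Also $p_t(x_t)=\Psi(x_t)+D(p_t\|\mu)\ge\Psi(x_t)$, so (9) and (10) give
$$p_t(|h|)\lesssim\log(t+1)+t\delta_{t-1}^2\lesssim t\delta_{t-1}^2.$$
By (3) and (8), $|e_t(h)|\lesssim t\gamma_{t-1}\le\sum_{s<t}\gamma_s$. Summing (12) and using Lemma 2 proves (13).

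**Step 4: the last iterate.** We use the suffix-averaging device of Shamir and Zhang (2013). Let $S_r$ be the average of $J_r,\dots,J_t$. By (14), $S_r\le J_r+O(\gamma_r)$, so
$$(t-r)S_{r+1}=(t-r+1)S_r-J_r\le(t-r)S_r+O(\gamma_r).$$
Summing from $r_0=\lceil t/2\rceil$ gives $J_t=S_t\le S_{r_0}+O(\gamma_{r_0}\log(t+1))$.

We bound $S_{r_0}$ by (13). Since $\delta_{r_0}\lesssim\delta_t$ and $\sum_{s<t}\delta_s^2\lesssim t\delta_t^2\ell$, the result is
$$J_t\le2K_0\frac{\log(t+1)}{t+1}+O\!\left(\frac{\delta_t^2}{\sqrt L}\right).$$
The first term is at most $\delta_t^2/2$. Choosing $L$ large makes the second term at most $\delta_t^2/2$ as well, and closes the induction.

With $L$ fixed, $\delta_t\lesssim\Delta_t$. In case (i), (15) gives $G(\hat p_t)=J_t+e_t(\varphi)\lesssim\Delta_t^2$. By (1) and Step 2,
$$\hat R_t-C=-G(\hat p_t)+D(\hat Q_t\|\hat Q_{t-1})=O(\Delta_t^2).$$
In cases (ii) and (iii), (3) gives $\hat p_t(\mathrm{dist}(\cdot,A))\lesssim\sqrt{p_t(\varphi)}+\eta\lesssim\Delta_t$. Now (7) and Pinsker's inequality complete the proof. □

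### 4.4 Pooling the samples

Pooling over iterations squares the term in $N$ once more. The proof resembles the bound on the weights in herding (Welling, 2009).

**Theorem 2.** *In case (i), let $\bar p$ be the average of $\hat p_s$ over $\lfloor n/2\rfloor\le s<n$. Under the hypotheses of Theorem 1, with probability at least $1-1/N$,*
$$C-I(\bar p)\lesssim\frac\ell n+\frac{\ell^{12}}{N^4}.$$

*Proof.* By (16), $\hat p_s(x_s)\ge\pi(x_s)-O(\ell)$. Equivalently,
$$s\,\hat p_s(\varphi)+\langle\hat Q_s-Q^\star,w_s\rangle\lesssim\ell.$$
Let $|w|^2=\sum_yQ^\star(y)w(y)^2$. Coordinatewise, $Q^\star u_s=\hat Q_s-Q^\star+O(\delta_s^2)$, and hence
$$|w_{s+1}|^2-|w_s|^2+2s\,\hat p_s(\varphi)\lesssim\ell+\delta_s^2|w_s|.$$
Put $W=\max_{s\le n}|w_s|$. Summing, and absorbing the term linear in $W$, gives
$$W^2+\sum_{s<n}s\,\hat p_s(\varphi)\lesssim n\ell+\Big(\sum_{s<n}\delta_s^2\Big)^2\lesssim n\ell+n^2\omega^4.$$
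Thus $\bar p(\varphi)\lesssim\ell/n+\omega^4$. The sum of the $u_s$ over the pooled iterations is $w_n-w_{\lfloor n/2\rfloor}$, so $\|\bar pQ-Q^\star\|\lesssim W/n+\delta_n^2$. Therefore $D(\bar pQ\|Q^\star)\lesssim\ell/n+\omega^4$ as well. □

## 5 Lower Bounds and Examples

Fresh independent sampling cannot match Theorem 1 for any family. To see this, apply the following proposition to $p_t$, conditionally on the past.

**Proposition.** *There is $c>0$, depending only on the family, such that the following holds. If $\hat p$ is the empirical distribution of $N$ independent draws from any prior $p$, then with probability at least $c$, both $G(\hat p)$ and $p(\varphi)+D(\hat pQ\|Q^\star)$ are at least $c/N$.*

*Proof.* If $p(\varphi)\ge C/2$, then $\hat p(\varphi)\ge C/4$ with probability at least $1/3$, because $0\le\varphi\le C$.

Otherwise $\int D(Q_\theta\|Q^\star)\,dp\ge C/2$. Since $D\le\chi^2$, there is a $y$ for which $Z=Q_\theta(y)-Q^\star(y)$ satisfies $EZ^2\ge qC/(2|\mathcal Y|)$. As $|Z|\le1$, its sample mean obeys
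$$E\bar Z^2\gtrsim(EZ)^2+N^{-1},\qquad E\bar Z^4\lesssim(EZ)^4+N^{-2}.$$
The Paley-Zygmund inequality gives $\bar Z^2\gtrsim1/N$ with probability bounded below. Pinsker's inequality finishes the proof. □

The powers of $N$ in Theorem 1 are already optimal for one Bernoulli trial. Here $\Theta=[0,1]$, the reference prior puts mass $1/2$ on each endpoint, and $\varphi$ is the binary entropy, so the family is regular. Let $N$ be odd and let $\hat p$ be any $N$-point empirical distribution. Its distribution function stays at least $1/(2N)$ away from $1/2$, so its Wasserstein distance from $\pi$ is at least $1/(2N)$.

Rounding each point to the nearer endpoint shows that either $\hat p(\min(\theta,1-\theta))\ge1/(4N)$ or $|\hat p(\theta)-1/2|\ge1/(4N)$. Since $\varphi\ge\min(\theta,1-\theta)$, we get $G(\hat p)\ge1/(8N^2)$ in both cases.

Restricting this example to $\Theta=\{0,1\}$ makes the cancellation visible. Use inversion, let $H_N$ be the empirical distribution function of the $U_i$, and put $a_t=p_t(0)$. The iteration is
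$$\operatorname{logit}a_{t+1}=\operatorname{logit}a_t-\operatorname{logit}H_N(a_t).$$
It drives $H_N(a_t)$ toward $1/2$. Thus $a_t$ moves toward the sample median, whose distance from $1/2$ is of order $N^{-1/2}$, while the sample itself becomes almost perfectly balanced.

It matters that the update multiplies $p_t$ rather than $\hat p_t$. The resampling variant in Section 4.2 of Lafferty and Wasserman (2001) applies the exact Blahut-Arimoto map to $\hat p_t$. In this example that map sends every positive prior to $(1/2,1/2)$. The variant therefore returns $H_N(1/2)$ forever and keeps its $N^{-1/2}$ error.

## 6 Summary

In the three cases studied, common randomness improves the accuracy of the sample from $N^{-1/2}$ to nearly $1/N$, as measured by its predictive distribution. With Gumbel-max sampling, the information gap improves from $1/N$ to nearly $1/N^2$, with no uniqueness or nondegeneracy assumption.

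The bound on $J_t$ used only that $Q^\star$ is positive, that $\varphi$ is nonnegative and Hölder continuous, and that some prior has $\pi Q=Q^\star$ and $\pi(\varphi)=0$. Setting $\varphi=0$ turns the update into generalized iterative scaling (Darroch & Ratcliff, 1972), with features $Q_\theta(y)$ and target moments $Q^\star$. In cases (i) and (ii), the same proof therefore shows that the frozen sample matches any positive feasible target to within $O(\Delta_t)$.

Our constants depend on the family and may grow quickly with the number of trials. We count sample points rather than the work per point, which can increase with $t$ on a continuous space. We have not treated infinite outcome spaces, Metropolis sampling on a continuum, or inversion sampling for families on an interval that are not regular.
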